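# A short proof of the simple regret bound for low rank bandits with an oblivious sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit pure exploration with low rank rewards and an oblivious sampler. For stochastic kernels, Liu, Nakamura, Hatano and Takimoto bound the expected simple regret by $O(\alpha\beta\sqrt{(\ln N)/n})$, where $\alpha$ depends on the sampling distributions and $\beta$ bounds the rewards. We prove their theorem by applying one elementary lemma twice. The lemma needs only Jensen's inequality and $e^x\le 1+x+x^2$ for $|x|\le1$. With the same algorithm and assumptions, the proof gives $\sqrt\alpha$ in place of $\alpha$. One more application of the lemma gives their bound for a fixed kernel.

## 1 Introduction

In the pure exploration problem of Bubeck et al. [2009], a learner samples from $N$ arms for $n$ rounds and then recommends one of them. Its loss, the *simple regret*, is the difference in mean reward between a best arm and the recommended arm.

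Liu et al. [2023] study this problem when each reward vector is the product of an observed $N\times d$ kernel matrix and a hidden seed vector, and the sampler never sees the rewards. Their main theorem (Theorem 3 of that paper) treats i.i.d. kernels. Its proof conditions on the kernels, verifies a bounded difference property, and uses McDiarmid's inequality to bound the probability of recommending each suboptimal arm. It then splits the arms according to their gaps, maximises $x\exp(-Cx^2)$ over the large gaps, and tunes the threshold.

We work with expectations throughout. If an arm is nearly best for an average of independent vectors, then it is nearly best for the mean of that average, however the arm was chosen. We use this fact once to remove the randomness of the pulls and seeds, and once to remove the randomness of the kernels.

**Main contributions:**

- We give a short, self-contained proof of the stochastic kernel theorem. It quotes no concentration inequality and has no tail estimates or splitting by gaps. It also improves $\alpha$ to $\sqrt\alpha$.
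- We derive the fixed kernel bounds (Theorem 5 and Proposition 1 of Liu et al.) from the same lemma.

The binary special case of the original theorem is printed with $\lambda_{\min}(A_t)$ where its reciprocal is needed. We prove the corrected statement and show that the printed one is false (Remark 2).

**Table 1: The two analyses of the same algorithms**

| | Liu et al. [2023] | This paper |
|---|---|---|
| Main tool | McDiarmid's inequality | $e^x\le1+x+x^2$ |
| Passage to the regret | Tail bounds and splitting by gaps | Jensen's inequality |
| Stochastic kernel | $O(\alpha\beta\sqrt{(\ln N)/n})$ | $4\beta\sqrt{\alpha(\ln N)/n}$ |
| Fixed kernel | $O(d\sqrt{(\ln N)/n})$ | $4d\sqrt{(\ln N)/n}$ |

**Related Work:** The only earlier argument we know for the stochastic kernel theorem is that of Liu et al. Our ingredients are classical. Lemma 1 adapts the usual exponential moment proof of the finite maximal inequality [Boucheron et al., 2013, Section 2.5]. As in Russo and Zou [2015], we read that inequality as a bound on the bias of a selected coordinate. The quadratic bound on $e^x$ is familiar from the analysis of Exp3 [Auer et al., 2002], and the second moment calculation for the seed estimator is standard in linear bandits [Dani et al., 2007; Cesa-Bianchi and Lugosi, 2012].

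For a fixed arm set, estimators based on random samples from a G-optimal design are analysed by Tao et al. [2018], Xiong et al. [2023] and Hou et al. [2024]. The last two use Bernstein's inequality. Maiti et al. [2026] characterise non-adaptive fixed designs through a Gaussian width. In particular, the rate $\sqrt{d(\ln N)/n}$ is already known for a fixed kernel under a suitable design. These results do not cover an arm whose value is defined through an unknown mean kernel. What we add is the two-step comparison that handles this case.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\boldsymbol a(i)$ for the $i$-th component of a vector $\boldsymbol a$. The $i$-th rows of $U_t$ and $U$ are the row vectors $\boldsymbol u_{t,i}$ and $\boldsymbol u_i$. Seed and reward vectors are columns. We assume $N\ge2$, since a single arm has no regret.

### 2.1 Pure exploration in multi-armed bandits

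The reward vectors $\boldsymbol x_1,\boldsymbol x_2,\ldots\in[-1,1]^N$ are i.i.d. with mean $\boldsymbol\mu$. On round $t$, the algorithm draws an arm $I_t$ from a distribution $\boldsymbol p_t$ on $[N]$ and observes $\boldsymbol x_t(I_t)$. After a fixed number $n$ of rounds, which it need not know beforehand, it recommends an arm $J_n$. Fix a maximiser $j^\star$ of $\boldsymbol\mu$. The simple regret is
$$r_n=\boldsymbol\mu(j^\star)-\boldsymbol\mu(J_n).$$

### 2.2 Low rank structure

The rewards have the form $\boldsymbol x_t=U_t\boldsymbol v_t$. The kernels $U_t\in\mathbb R^{N\times d}$ are i.i.d. with mean $U$, and their rows lie in a set $\mathcal U$. The seeds $\boldsymbol v_t\in\mathbb R^d$ are i.i.d. with mean $\boldsymbol v$ and are independent of the kernels. Hence $\boldsymbol\mu=U\boldsymbol v$.

The kernel $U_t$ is revealed at the start of round $t$. The sampler is *oblivious*: $\boldsymbol p_t$ may depend on the kernels, but not on earlier pulls or rewards. Formally, let $\mathcal F$ be the $\sigma$-field generated by $(U_t,\boldsymbol p_t)_{t\le n}$. Given $\mathcal F$, the variables $I_1,\dots,I_n,\boldsymbol v_1,\dots,\boldsymbol v_n$ are independent, $I_t$ has law $\boldsymbol p_t$, and the seeds keep their original law.

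## 3 Main Result

The first sub-section proves the lemma and the main theorem. The second applies the lemma to a fixed kernel.

### 3.1 Low rank reward with stochastic kernel

We first recall the algorithm of Liu et al. [2023]. On round $t$ it computes
$$A_t=\sum_{i=1}^N\boldsymbol p_t(i)\,\boldsymbol u_{t,i}^\top\boldsymbol u_{t,i},\qquad \hat{\boldsymbol v}_t=A_t^{-1}\boldsymbol u_{t,I_t}^\top\,\boldsymbol x_t(I_t),$$
where, as in their paper, $A_t$ is taken to be invertible. With $\bar U=\frac1n\sum_{t=1}^nU_t$, it recommends
$$J_n\in\arg\max_{i\in[N]}\hat{\boldsymbol\mu}(i),\qquad \hat{\boldsymbol\mu}=\frac1n\sum_{t=1}^n\bar U\hat{\boldsymbol v}_t.\tag{1}$$

The following lemma is our only tool.

**Lemma 1.** *Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be independent random vectors in $\mathbb R^N$ with average $\bar{\boldsymbol y}$, and let $\boldsymbol m=\mathbb E[\bar{\boldsymbol y}]$. Suppose that for some constants $\kappa,\beta>0$ and all $t,i$,*
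$$|\boldsymbol m(i)|\le\beta,\qquad|\boldsymbol y_t(i)|\le\kappa\beta,\qquad\mathbb E[\boldsymbol y_t(i)^2]\le\kappa\beta^2.$$
*Let $j$ be a fixed arm, let $J$ be any random arm, possibly dependent on the $\boldsymbol y_t$, and let $\varepsilon\ge0$. Then*
$$\mathbb E[\bar{\boldsymbol y}(j)-\bar{\boldsymbol y}(J)]\le\varepsilon\quad\Longrightarrow\quad\mathbb E[\boldsymbol m(j)-\boldsymbol m(J)]\le\varepsilon+2\beta\sqrt{\frac{\kappa\ln N}{n}}.$$

*Proof.* Rescale so that $\beta=1$. Since $\boldsymbol m(j)-\boldsymbol m(J)\le2$, we may assume $\kappa\ln N\le n$. Then $\eta=\sqrt{(\ln N)/(\kappa n)}$ is at most $1/\kappa$, so $|\eta\boldsymbol y_t(i)|\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get
$$\mathbb E\big[e^{\eta\boldsymbol y_t(i)}\big]\le1+\eta\,\mathbb E[\boldsymbol y_t(i)]+\eta^2\kappa\le e^{\eta\,\mathbb E[\boldsymbol y_t(i)]+\eta^2\kappa}.$$
Put $\boldsymbol z=\bar{\boldsymbol y}-\boldsymbol m$. By Jensen's inequality and independence,
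$$e^{\eta n\,\mathbb E[\boldsymbol z(J)]}\le\mathbb E\big[e^{\eta n\boldsymbol z(J)}\big]\le\sum_{i=1}^N\mathbb E\big[e^{\eta n\boldsymbol z(i)}\big]\le Ne^{n\eta^2\kappa}=N^2.$$
Thus $\mathbb E[\boldsymbol z(J)]\le2\sqrt{\kappa(\ln N)/n}$. The claim follows, because $\mathbb E[\boldsymbol z(j)]=0$ gives
$$\mathbb E[\boldsymbol m(j)-\boldsymbol m(J)]=\mathbb E[\bar{\boldsymbol y}(j)-\bar{\boldsymbol y}(J)]+\mathbb E[\boldsymbol z(J)].\qquad\square$$

We now state the main theorem.

**Theorem 1.** *Let $\beta>0$ be a constant with $|\boldsymbol x_t(i)|\le\beta$ for all $t,i$. This holds in particular if $\|\boldsymbol u_{t,i}\|\,\|\boldsymbol v_t\|_\star\le\beta$ for some norm and its dual. Let*
$$\alpha=\max_{t\in[n]}\ \sup_{\boldsymbol a,\boldsymbol b\in\mathcal U}\boldsymbol aA_t^{-1}\boldsymbol b^\top.$$
*For every oblivious sampler, the recommendation (1) satisfies*
$$\mathbb E[r_n]\le4\beta\,\mathbb E[\sqrt\alpha]\sqrt{\frac{\ln N}{n}}\le4\beta\,\mathbb E[\alpha]\sqrt{\frac{\ln N}{n}}.\tag{2}$$
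*In particular, if $\mathcal U\subseteq\{0,1\}^d$ and $\beta\le1$, then*
$$\mathbb E[r_n]\le4d\;\mathbb E\Big[\max_{t\in[n]}\lambda_{\min}(A_t)^{-1}\Big]\sqrt{\frac{\ln N}{n}}.\tag{3}$$

The expectations on the right appear because $A_t$ is random. When $\alpha$ is a constant, or is replaced by an almost sure upper bound, (2) gives the $O(\alpha\beta\sqrt{(\ln N)/n})$ bound of Liu et al.

*Proof.* We pass from $\hat{\boldsymbol\mu}$ to $\boldsymbol\mu$ through $\tilde{\boldsymbol\mu}=\bar U\boldsymbol v$. The vectors $U_t\boldsymbol v=\mathbb E[\boldsymbol x_t\mid\mathcal F]$ lie in $[-\beta,\beta]^N$, and hence so do $\tilde{\boldsymbol\mu}$ and $\boldsymbol\mu$. We may assume $\mathbb E[\sqrt\alpha]<\infty$.

*From $\hat{\boldsymbol\mu}$ to $\tilde{\boldsymbol\mu}$.* Condition on $\mathcal F$. The vectors $\boldsymbol y_t=\bar U\hat{\boldsymbol v}_t$ are then independent, their average is $\hat{\boldsymbol\mu}$, and each has mean $\bar UA_t^{-1}A_t\boldsymbol v=\tilde{\boldsymbol\mu}$.

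In the norm $\boldsymbol a\mapsto(\boldsymbol aA_t^{-1}\boldsymbol a^\top)^{1/2}$, every point of $\mathcal U$ has length at most $\sqrt\alpha$. So does every row $\bar{\boldsymbol u}_i$ of $\bar U$, being an average of such points. The Cauchy–Schwarz inequality and the definition of $A_t$ therefore give
$$|\boldsymbol y_t(i)|\le\beta\,\big|\bar{\boldsymbol u}_iA_t^{-1}\boldsymbol u_{t,I_t}^\top\big|\le\alpha\beta,\qquad
\mathbb E[\boldsymbol y_t(i)^2\mid\mathcal F]\le\beta^2\,\bar{\boldsymbol u}_iA_t^{-1}A_tA_t^{-1}\bar{\boldsymbol u}_i^\top\le\alpha\beta^2.$$
Since $J_n$ maximises $\hat{\boldsymbol\mu}$, Lemma 1 applies with $\kappa=\alpha$ and $\varepsilon=0$. Taking the expectation over $\mathcal F$, we obtain
$$\mathbb E[\tilde{\boldsymbol\mu}(j^\star)-\tilde{\boldsymbol\mu}(J_n)]\le2\beta\,\mathbb E[\sqrt\alpha]\sqrt{\frac{\ln N}{n}}.\tag{4}$$

*From $\tilde{\boldsymbol\mu}$ to $\boldsymbol\mu$.* The vectors $U_t\boldsymbol v\in[-\beta,\beta]^N$ are independent, with average $\tilde{\boldsymbol\mu}$ and mean $\boldsymbol\mu$. Lemma 1 with $\kappa=1$ turns (4) into
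$$\mathbb E[r_n]\le2\beta\,\big(\mathbb E[\sqrt\alpha]+1\big)\sqrt{\frac{\ln N}{n}}.$$

This proves (2), because $\alpha\ge\sum_i\boldsymbol p_t(i)\,\boldsymbol u_{t,i}A_t^{-1}\boldsymbol u_{t,i}^\top=\operatorname{tr}(A_t^{-1}A_t)=d\ge1$. For binary vectors we have $\boldsymbol aA_t^{-1}\boldsymbol b^\top\le\|\boldsymbol a\|_2\|\boldsymbol b\|_2/\lambda_{\min}(A_t)\le d/\lambda_{\min}(A_t)$, which gives (3). $\square$

**Remark 1.** Once the kernels are fixed, the mean of $\hat{\boldsymbol\mu}$ is $\tilde{\boldsymbol\mu}$ rather than $\boldsymbol\mu$. The original proof applies McDiarmid's inequality conditionally on the kernels but centres at the unconditional mean. Our second step accounts for the difference.

**Remark 2.** Liu et al. print (3) with $\lambda_{\min}(A_t)$ in place of $\lambda_{\min}(A_t)^{-1}$. The reciprocal is evidently intended, since their Remark 1 applies the result with a *lower* bound of $1/4$ on this eigenvalue. The supplementary material gives a counterexample to the printed form. The same example shows that the exponent $1/2$ of $\alpha$ in (2) cannot be lowered.

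### 3.2 Low rank reward with fixed kernel

Now let $U_t=U$ for all $t$, where $U$ has rank $d$. Choose arms $i_1,\dots,i_d$ whose rows form an invertible matrix $V$, and put $W=UV^{-1}$. These arms are a *$C$-approximate barycentric spanner*, for $C\ge1$, if all entries of $W$ lie in $[-C,C]$ [Awerbuch and Kleinberg, 2004]. A choice that maximises $|\det V|$ has $C=1$. Indeed, by Cramer's rule, $W_{ik}\det V$ is the determinant of $V$ with its $k$-th row replaced by $\boldsymbol u_i$.

The second algorithm of Liu et al. pulls $i_1,\dots,i_d$ cyclically. It recommends a maximiser of $W\hat{\boldsymbol l}$, where $\hat{\boldsymbol l}(k)$ is the average reward observed from arm $i_k$. If $n<d$, we allow any recommendation.

**Theorem 2.** *With a $C$-approximate barycentric spanner, this algorithm satisfies*
$$\mathbb E[r_n]\le4Cd\sqrt{\frac{\ln N}{n}}.$$

*Proof.* For $n<d$ the bound exceeds $2\ge r_n$, so let $n\ge d$. Then arm $i_k$ is pulled $n_k\ge\lfloor n/d\rfloor\ge n/(2d)$ times. If round $t$ pulls $i_k$, set
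$$\boldsymbol y_t(i)=\frac{n}{n_k}\,W_{ik}\,\boldsymbol x_t(i_k),\qquad i\in[N].$$
These vectors are independent and satisfy $|\boldsymbol y_t(i)|\le2Cd$. Their average is $W\hat{\boldsymbol l}$, whose mean is $WV\boldsymbol v=\boldsymbol\mu$. Apply Lemma 1 with $\beta=1$, $\kappa=(2Cd)^2$ and $\varepsilon=0$. $\square$

## 4 Conclusion and future work

Both upper bounds of Liu et al. [2023] follow from one elementary comparison between an average and its mean. A fixed kernel needs the comparison once. A stochastic kernel needs it twice, and the resulting bound depends on $\sqrt\alpha$ instead of $\alpha$.

Our analysis takes the sampling distributions as given. Since $\alpha$ involves all of $\mathcal U$, while a sampler can use only the rows of the current kernel, it may be large for every choice of $\boldsymbol p_t$. It would be interesting to find an equally short analysis that assumes only that the kernels cover $\mathcal U$ well on average.

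## 5 Supplementary material

### 5.1 Details of Remark 2

This example is not used in the proofs above. Take $d=1$, $\mathcal U=\{0,1\}$, $U_t=(1,0,\dots,0)^\top$, uniform sampling and $n=N$. Consider two instances, one with every seed equal to $+1$ and one with every seed equal to $-1$. In both, $\beta=1$, $A_t=1/N$ and $\alpha=N$.

With probability $(1-1/N)^N\ge1/4$, arm 1 is never pulled, and the two instances then produce the same observations. For every arm, the regrets of recommending it in the two instances sum to $1$. Hence $\mathbb E[r_n]\ge1/8$ in at least one instance.

On the other hand, $d\,\lambda_{\min}(A_t)\sqrt{(\ln N)/n}=N^{-3/2}\sqrt{\ln N}$ tends to $0$ as $N\to\infty$, so the printed form of (3) fails. Likewise, $\alpha^c\beta\sqrt{(\ln N)/n}$ tends to $0$ for every $c<1/2$, so no smaller power of $\alpha$ can replace $\sqrt\alpha$ in (2).
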